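# THE COST OF LEAVING THE CONVEX REGIME IN CONVEX NON-CONVEX IMAGE SEGMENTATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The segmentation model of Chan, Lanza, Morigi and Sgallari is convex when its fidelity weight $\lambda$ is at least eight times the concavity $a$ of its penalty. We ask how fast the cost of global minimization grows when $\lambda=(8-\delta)a$. We consider square images with $n$ pixels, fixed gradient thresholds, polynomially bounded gray levels and inverse polynomial accuracy. In this setting we give a deterministic algorithm with running time $\exp(O(\sqrt{1+\delta n}\,\log^2 n))$. Conversely, for $\delta\le\delta_0<6$, Independent Set on a graph of size $m$ can be encoded in the model as soon as $\sqrt{\delta n}\ge Cm$. For $\delta\asymp n^{-\gamma}$ the problem is polynomial if $\gamma\ge1$ and NP-hard if $0<\gamma<1$. In the second case our exponent $(1-\gamma)/2$ is optimal, unless 3-SAT with $m$ clauses can be solved in time $\exp(O(m^{1-c}))$ for some $c>0$.

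**Key words.** Variational image segmentation, Convex non-convex strategy, Global optimization, Dynamic programming, Computational complexity.

## 1. Introduction.

The Convex Non-Convex (CNC) strategy uses a non-convex regularizer to preserve edges, but limits its concavity so that the total energy stays convex. The segmentation method of Chan, Lanza, Morigi and Sgallari [7] thresholds the solution of

$$\min_{u\in\mathbb R^n}\mathcal J(u),\qquad \mathcal J(u):=\frac\lambda2\|u-b\|^2+\sum_{p\in\Omega}\phi(\|D_pu\|).\tag{1.1}$$

Here $\Omega=\{1,\dots,d\}^2$, $n=d^2$, $b$ is the observed image, and norms are Euclidean unless indicated. The discrete gradient is $D_pu=(u_{p+e_1}-u_p,\,u_{p+e_2}-u_p)$, where a difference that leaves $\Omega$ is set to zero. The penalty $\phi$ is a convex parabola on $[0,T]$, has second derivative $-a$ on $(T,T_2)$, and is constant beyond $T_2$.

Convexity is proved in [7] for $\lambda>9a$, and the experiments there stay within one percent of this bound in order to use as much concavity as possible. The standard estimate $\|D\|^2\le8$ extends convexity to $\lambda\ge8a$ [5, 11]. It is then natural to ask what a little more concavity would cost. We write

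$$\lambda=(8-\delta)\,a\tag{1.2}$$

and study the cost of global minimization as a joint function of $\delta$ and $n$.

For $1/n\ll\delta\ll1$, the matrix $\lambda I-aD^TD$ has about $\delta n/4\pi$ negative eigenvalues. We find that the cost is governed by the *square root* of this number. Our contributions, for fixed $0<T<T_2$, are the following.

- For $0\le\delta<8$, polynomially bounded gray levels and inverse polynomial accuracy, we minimize (1.1) globally in time $\exp(O(\sqrt{1+\delta n}\,\log^2n))$ (Theorem 4.2).
- For $0<\delta\le\delta_0<6$, we reduce Independent Set on graphs with $m$ vertices and edges to (1.1), with only $O(m^2/\delta)$ pixels and inverse polynomial accuracy (Theorem 5.6).
- For $\delta\asymp n^{-\gamma}$, it follows that the boundary between polynomial time and NP-hardness is at $\gamma=1$. For $0<\gamma<1$, any power saving in the exponent of our algorithm would give one for 3-SAT (Theorem 5.7).

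**1.1. Related work.** The penalty $\phi$ has the form of the first approximant in the graduated non-convexity method of Blake and Zisserman [5]. Convergence of splitting methods to the global minimizer is studied in the convex range in [7, 11].

Two classical techniques give global guarantees outside that range. One can search the concave directions exhaustively, as Vavasis does for indefinite quadratic programs [13]. This costs $\exp(O((1+\delta n)\log n))$ and already gives polynomial time for $\delta=O(1/n)$. Alternatively, one can quantize the gray levels and apply dynamic programming row by row [3], at cost $\exp(O(\sqrt n\log n))$. These are the best earlier bounds we know. For $\delta\asymp n^{-\gamma}$ they put $n^{\min\{1-\gamma,\,1/2\}}$ in the exponent, whereas we obtain $n^{(1-\gamma)/2}$, which is smaller for every $0<\gamma<1$. At $\gamma=1/2$, for example, $n^{1/2}$ becomes $n^{1/4}$.

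The two techniques do not combine directly, because the unstable eigenvectors extend over the whole image. We replace them by block averages and localize their effect with the weighted estimate of Combes and Thomas [8]. Truncating a fine-scale response to logarithmically many coarse blocks is an idea from numerical homogenization [10]. Decay of inverses has also been combined with dynamic programming for convex quadratic programs with indicator variables [4].

On the side of hardness, Potts energies with general data terms are treated in [6], planar Ising models with a field in [2], and truncated quadratic regularization with a general forward operator in [1]. In (1.1) the weights are uniform and the forward operator is the identity. Our concern is moreover quantitative. To match the algorithm, the gadgets must have the smallest possible diameter, of order $\delta^{-1/2}$, and must lose only polynomial precision as $\delta\to0$. Encoding independent sets by quadratic forms in nonnegative variables goes back to Motzkin and Straus [12].

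Section 2 collects the properties of the penalty. Section 3 restores convexity with few auxiliary variables, and Section 4 presents the algorithm. The lower bound is in Section 5, and Section 6 concludes. Two proofs are given in the Appendix.

## 2. Properties of the penalty function.

Dividing $\mathcal J$ by $a$, we assume from now on that $a=1$ and $\lambda=8-\delta$. Accuracy refers to this normalization. The thresholds $0<T<T_2$ are fixed rational numbers. With $K=(T_2-T)/T$ and $\phi_\infty=T_2(T_2-T)/2$, the penalty of [7] is

$$\phi(t)=\begin{cases}\frac K2t^2,&0\le t<T,\\[1mm] \phi_\infty-\frac12(T_2-t)_+^2,&t\ge T.\end{cases}\tag{2.1}$$

We use three immediate consequences of (2.1).

- **(P1)** $\phi$ is continuously differentiable, $0\le\phi'\le T_2$ and $\phi\le\phi_\infty$.
- **(P2)** The function $t\mapsto\phi(\|t\|)$ on $\mathbb R^2$ has a Lipschitz gradient. Away from two circles, the eigenvalues of its Hessian lie in $[-1,K]$.
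- **(P3)** $\phi(t)\ge\phi_\infty-\frac12(T_2-t)_+^2$ for all $t\ge0$, with equality for $t\ge T$.

Averaging the Hessian in (P2) along a segment gives, for any two images $u,u'$,

$$\nabla\mathcal J(u)-\nabla\mathcal J(u')=(\lambda I+D^TWD)(u-u'),\qquad -I\preceq W\preceq KI.\tag{2.2}$$

The matrix $W$ depends on $u,u'$ and is block diagonal, with one symmetric $2\times2$ block per pixel.

## 3. Convexity analysis.

In this section $0\le\delta<8$. Set

$$\delta_*=\max\{\delta,1/n\},\qquad \ell=\max\{1,\lfloor\delta_*^{-1/2}\rfloor\},\qquad k=\sqrt{1+\delta n}.$$

Then $\ell^{-2}\le4\delta_*$. Partition $\Omega$ into $\ell\times\ell$ blocks, allowing smaller ones in the last row and column. There are $N=\lceil d/\ell\rceil\le3k$ blocks per side.

Let $\chi_p=(-1)^{p_1+p_2}$ be the checkerboard. Let $V$ be the space of images that are a multiple of $\chi$ on each block, and call the $N^2$ multipliers *amplitudes*. The orthogonal projection $P$ onto $V$ has entries $\chi_p\chi_q/|B|$ when $p,q$ lie in the same block $B$, and zero otherwise.

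**LEMMA 3.1.** *We have $\lambda I-D^TD+2\delta_*P\succeq\delta_*I$.*

*Proof.* Each pixel has at most four neighbors, and $(u_p-u_q)^2+(u_p+u_q)^2=2u_p^2+2u_q^2$. Summing over pairs of neighbors,

$$8\|u\|^2-\|Du\|^2\ge\sum_{\{p,q\}}(u_p+u_q)^2=\sum_{\{p,q\}}(\chi_pu_p-\chi_qu_q)^2.$$

Discard the pairs that join different blocks. If $\ell\ge2$, the nonzero Laplacian eigenvalues of each block are at least $4\sin^2(\pi/2\ell)\ge4/\ell^2\ge2\delta_*$. The remaining sum is therefore at least $2\delta_*\|u-Pu\|^2$. This also holds for $\ell=1$, where $P=I$. Adding $2\delta_*\|Pu\|^2-\delta\|u\|^2$ proves the claim. $\square$

For $y\in V$ define $\mathcal J_y(u):=\mathcal J(u)+\delta_*\|Pu-y\|^2$.

**PROPOSITION 3.2.** *Each $\mathcal J_y$ is $\delta_*$-strongly convex. If $U(y)$ denotes its minimizer, then every critical point $u$ of $\mathcal J$ satisfies $u=U(Pu)$.*

*Proof.* Strong convexity follows from (2.2) and Lemma 3.1. For $y=Pu$ we have $\nabla\mathcal J_y(u)=\nabla\mathcal J(u)=0$. $\square$

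Thus $O(k^2)$ amplitudes determine every critical point. The next result shows that the influence of one amplitude decays exponentially with the distance measured in blocks, uniformly in $\delta$ and $b$.

**PROPOSITION 3.3.** *Let $\vartheta=1/(12\sqrt{K+1})$. For all $y,y'\in V$ and $p\in\Omega$,*

$$|U(y)_p-U(y')_p|\le4\Big(\sum_{q\in\Omega}e^{-2\vartheta\|q-p\|_\infty/\ell}\,(y_q-y'_q)^2\Big)^{1/2}.\tag{3.1}$$

*Proof.* Put $v=U(y)-U(y')$. Subtracting the two optimality conditions and using (2.2) gives

$$\mathcal Hv=2\delta_*(y-y'),\qquad \mathcal H:=\lambda I+D^TWD+2\delta_*P\succeq\delta_*I.$$

Let $f_q=\vartheta\|q-p\|_\infty/\ell$ and $E=\operatorname{diag}(e^{-f_q})$. The symmetric part of $E\mathcal HE^{-1}$ has entries $\mathcal H_{qq'}\cosh(f_q-f_{q'})$.

The matrix $D^TWD$ couples only pixels with $\|q-q'\|_\infty\le1$. It is a sum of $3\times3$ blocks of norm at most $3(K+1)$, and each pixel meets at most three of them. Its absolute row sums are therefore at most $16(K+1)$. The matrix $P$ couples only pixels with $\|q-q'\|_\infty<\ell$, and its absolute row sums equal one.

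Since $\cosh x-1\le x^2$ for $|x|\le1$, the symmetric part of $E\mathcal HE^{-1}$ differs from $\mathcal H$ in norm by at most

$$16(K+1)\vartheta^2\ell^{-2}+2\delta_*\vartheta^2\le66(K+1)\vartheta^2\delta_*\le\delta_*/2.$$

Consequently

$$\frac{\delta_*}2\|Ev\|^2\le\langle Ev,E\mathcal Hv\rangle\le2\delta_*\|Ev\|\,\|E(y-y')\|.$$

Since $|v_p|\le\|Ev\|$, this gives (3.1). $\square$

## 4. A global minimization algorithm.

Let $\|b\|_\infty\le\beta$ with $\beta\ge1$, let $0<\varepsilon\le1/2$, and put $L=\log(n\beta/\varepsilon)$. Choose a power of two $h$ and an integer $r$ such that

$$\frac{\sqrt\varepsilon}{40\,n\sqrt{K+1}}\le h\le\frac{\sqrt\varepsilon}{10\,n\sqrt{K+1}},\qquad \beta e^{-\vartheta r}\le h,\qquad r=O(L).\tag{4.1}$$

Let $Y\subset V$ consist of the images whose amplitudes lie in $h\mathbb Z\cap[-\beta,\beta]$. We measure the distance between blocks by the maximum norm of the difference of their indices. For a block $B$, obtain $y^B$ from $y$ by setting to zero all amplitudes at distance greater than $r$ from $B$.

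Define an image $\hat u(y)$ block by block. On $B$ it is an approximation of $U(y^B)$ with pointwise error at most $h$, computed from $y^B$ by a fixed deterministic procedure. Gradient descent with rounded arithmetic does this in polynomial time, because $\mathcal J_{y^B}$ has condition number $O(1/\delta_*)=O(n)$.

**Algorithm 1.** Global minimization of (1.1)

---

**input:** image $b$, parameter $\delta$, accuracy $\varepsilon$

**output:** image $u$ with $\mathcal J(u)\le\min\mathcal J+\varepsilon$

1. Form the blocks and choose $h,r$ by (4.1).
2. Minimize $\mathcal J(\hat u(y))$ over $y\in Y$ by dynamic programming over the blocks, or by enumeration if that is cheaper.
3. Return $\hat u(y)$ for the best $y$.

---

**LEMMA 4.1.** *Some $y\in Y$ satisfies $\mathcal J(\hat u(y))\le\min\mathcal J+\varepsilon$.*

*Proof.* Truncating an image to $[-\beta,\beta]$ increases neither term of $\mathcal J$. Hence there is a global minimizer $u^*$ with $\|u^*\|_\infty\le\beta$. Put $y^*=Pu^*$, and obtain $y\in Y$ by rounding its amplitudes toward zero.

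Let $p\in B$. On blocks within distance $r$ of $B$ we have $|y^B_q-y^*_q|\le h$. On the other blocks, $|y_q^B-y^*_q|\le\beta$ and $\|q-p\|_\infty\ge r\ell$. By (4.1), every summand of (3.1) for the pair $y^B,y^*$ is at most $h^2$. Since $U(y^*)=u^*$, we get $|\hat u(y)_p-u^*_p|\le h+4\sqrt n\,h$, and so $\|\hat u(y)-u^*\|\le5nh$.

Finally, $\nabla\mathcal J(u^*)=0$ and $\lambda I+D^TWD\preceq8(K+1)I$. Therefore $\mathcal J(\hat u(y))-\mathcal J(u^*)\le100(K+1)n^2h^2\le\varepsilon$. $\square$

**THEOREM 4.2.** *For rational $b$ and $0\le\delta<8$, an image with energy at most $\min\mathcal J+\varepsilon$ can be computed deterministically in time*

$$\exp\big(O(\min\{kL^2,\;k^2L\})\big),\qquad k=\sqrt{1+\delta n},\quad L=\log(n\beta/\varepsilon),$$

*times a polynomial in the input length. The implied constants depend only on $T,T_2$.*

*Proof.* Each amplitude takes $e^{O(L)}$ values, so enumeration costs $\exp(O(k^2L))$.

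For the other bound, write $\mathcal J(\hat u(y))=\sum_B\mathcal J_B(y)$, where $\mathcal J_B$ collects the summands of (1.1) indexed by $p\in B$. This term involves $\hat u(y)$ only on $B$ and on adjacent blocks. It thus depends only on amplitudes within distance $r+1$ of $B$. If the blocks are ordered row by row, these amplitudes lie among $(2r+3)N$ consecutive positions.

Scan the blocks in this order. For each assignment of the last $(2r+3)N$ amplitudes, store the least sum of those terms whose variables have all been assigned, with a pointer to the optimal predecessor. This finds the minimum over $Y$ using $\exp(O(rNL))=\exp(O(kL^2))$ evaluations, each of polynomial cost.

To allow for finite precision, run the algorithm with $\varepsilon/2$ in place of $\varepsilon$ and evaluate each $\mathcal J_B$ to within $\varepsilon/(4n)$. Lemma 4.1 then gives the stated accuracy. $\square$

Sections 3 and 4 use only the monotonicity of $\phi$, property (P2), and efficient evaluation of $\phi$ and $\phi'$. Theorem 4.2 therefore also covers smooth penalties such as $\log(1+t^2)$ and $t^2/(1+t^2)$, with $a=-\inf\phi''$.

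## 5. Hardness analysis.

We now show that an array of order $\sqrt{\delta n}\times\sqrt{\delta n}$ interacting Boolean variables fits into the image. Fix $\delta_0<6$ and assume $1/n\le\delta\le\delta_0$. The letters $c,C$ denote positive constants that depend only on $T,T_2,\delta_0$ and may change from line to line. The proof has four parts:

1. passage from a graph to a Boolean problem on a grid;
2. reduction of (1.1), for images close to a modified ramp, to a quadratic program in nonnegative variables;
3. encoding of the Boolean problem in the linear term of that program;
4. control of the precision.

### 5.1. A Boolean problem on a grid.

**DEFINITION 5.1.** *A grid formula has a variable $x_i\in\{0,1\}$ at each node $i$ of a square grid, and a set $\mathcal R$ of rewarded nodes. Each pair of adjacent nodes has at most one forbidden pair of values. This is $(1,0)$ or $(0,1)$, or, for horizontal neighbors only, $(1,1)$. An assignment is admissible if it avoids all forbidden pairs. The value $\alpha$ of the formula is the maximum of $\sum_{i\in\mathcal R}x_i$ over admissible assignments.*

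The *size* of a graph is its number of vertices plus its number of edges.

**LEMMA 5.2.** *From a graph of size $m$ one can construct, in polynomial time, a grid formula of side $O(m)$ whose value is the independence number plus a known integer.*

The proof is in the Appendix.

### 5.2. The model near a ramp.

We call the set $\{p,p+e_1,p+e_2\}\cap\Omega$ the *cell* $p$. Fix a grid formula of side $O(m)$, with nodes indexed from $(1,1)$. Let $R=\lceil C_0\delta^{-1/2}\rceil$, where $C_0$ is a large absolute constant chosen in the proof of Lemma 5.4.

*Patches.* Node $i$ receives the center $o_i=(2R+6)i$ and the *core* of cells $\{p:\|p-o_i\|\le R\}$. On the line joining two adjacent centers, five cells lie between the cores. If the two nodes are constrained, we give two of these cells to one core and three to the other, as straight arms. The two arm tips form a *contact* $(p,q)$, with $q=p+e_1$ or $q=p+e_2$. A core together with its arms is a *patch* $S_i$. We write $S=\bigcup_iS_i$. If $\delta n\ge Cm^2$, all patches fit in $\Omega$ at distance at least five from its boundary.

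*Labels.* Put $s_p=1$ if $p_1+p_2$ is even, and $s_p=0$ otherwise. For a forbidden pair $(1,0)$ or $(0,1)$, split the five cells so that $(s_p,s_q)$ is that pair. For a forbidden pair $(1,1)$, split them so that $s_q=1$, call the left tip $p$ *twisted*, and change its label to $s_p=1$. In every case, the labels of a contact are its forbidden pair.

*Spikes.* The following pixels are *spikes*: all pixels in the last row or column of $\Omega$, and, for each twisted $p$, the pixels

$$p+2e_2,\qquad p+2e_2-e_1,\qquad p+e_1-e_2.$$

A cell is *live* if it contains no spike, and *dead* otherwise. All cells of $S$ are live. For twisted $p$, the cells $p\pm e_2$ and $p\pm(e_1-e_2)$ are dead. In particular, the pixel $p+e_2$ belongs to no live cell other than $p$.

*The base image.* Put

$$\kappa=\sqrt{\delta/6},\qquad\sigma=\sqrt{2-\kappa^2},\qquad\nu=\tfrac12(\sigma-\kappa,\ \sigma+\kappa).$$

Then $\|\nu\|=1$, $\nu_1+\nu_2=\sigma$, $2\nu_1\nu_2=\sigma^2-1$, $c\le\nu_1<\nu_2$ and $\kappa<\nu_2$. This direction is chosen so that

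$$\lambda-4\sigma^2=-\frac\delta3,\qquad\mu:=\lambda-2\sigma^2=4-\frac{2\delta}3\ge c.\tag{5.1}$$

Start from the ramp $u^0_q=T_2\,\nu\cdot q$. For each twisted $p$, lower the value at $p+e_2$ by $2\nu_2T_2$. At each spike $q$, set $u^0_q=10dT_2(2+\chi_q)$. Every live cell then satisfies

$$D_pu^0=T_2\,\nu^{(p)},\qquad \nu^{(p)}:=\begin{cases}(\nu_1,-\nu_2),&p\text{ twisted},\\ \nu,&\text{otherwise}.\end{cases}$$

*The quadratic form.* Define $(Gv)_p=\nu^{(p)}\cdot D_pv$ for live $p$, and let $M=\lambda I-GG^T$. Since $\|G\|^2\le8$, we have $\|M\|\le8$. The nonzero entries of $M$ between untwisted live cells are

$$M_{pp}=\lambda-1-\sigma^2,\qquad M_{p,p\pm e_j}=\sigma\nu_j,\qquad M_{p,p\pm(e_1-e_2)}=-\nu_1\nu_2.\tag{5.2}$$

Those in the row of a twisted cell are

$$M_{pp}=\lambda-1-\kappa^2,\qquad M_{p,p+e_1}=\sigma\nu_1,\qquad M_{p,p-e_1}=-\nu_1\kappa.\tag{5.3}$$

The sign reversal in the last entry is the purpose of the twist.

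Write $M=M^0+A$, where $A$ consists of the positive off-diagonal entries. The row sums of $A$ are at most $2\sigma^2\le4$. In every row of $M^0$, the diagonal entry exceeds the sum of the other absolute values by at least $\mu$. For the left neighbor of a twisted cell $p$, this holds because the dead cell $p-e_2$ removes an entry of size $\nu_1\nu_2$, which compensates for $\nu_1\kappa$. Hence

$$M^0\succeq\mu I,\qquad z^TMz\ge\mu\|z\|^2\quad\text{for all }z\ge0.\tag{5.4}$$

For a vector $g$ indexed by live cells, let

$$Q(g):=\min_{z\ge0}\ \Big\{\tfrac12z^TMz-g^Tz\Big\}.$$

By (5.4) the minimum is attained. Comparison with $z=0$ shows that every minimizer satisfies

$$\|z^*\|\le2\|g_+\|/\mu.\tag{5.5}$$

**PROPOSITION 5.3.** *Suppose $\|g\|_\infty\le n^{C}$. There are a constant $C'$ and an explicit image $w$ with $\|w\|_\infty\le n^{C'}$ such that, for $0<\eta\le n^{-2C'}$ and $b=u^0+\eta w$,*

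$$0\le\min\mathcal J-(n-1)\phi_\infty-\lambda\eta^2Q(g)\le n^{C'}\eta^3.\tag{5.6}$$

*Proof.* We first solve $Gw=-g$. Process the pixels in decreasing order of $p_1+p_2$. If $p$ is an untwisted live cell, set

$$w_p=(\nu_1w_{p+e_1}+\nu_2w_{p+e_2}+g_p)/\sigma,$$

and otherwise set $w_p=0$. Each step adds $g_p/\sigma$ to a convex combination of earlier values, so $\|w\|_\infty\le2d\|g\|_\infty$. Then, for each twisted $p$, reset $w_{p+e_2}=(\kappa w_p+\nu_1w_{p+e_1}+g_p)/\nu_2$. This solves the equation at $p$ and affects no other live cell.

Every dead cell except $(d,d)$ has a difference of $b$ of modulus at least $5T_2$. It therefore contributes exactly $\phi_\infty$ to $\mathcal J(u)$ whenever $\|u-b\|_\infty\le2T_2$. The cell $(d,d)$ contributes zero. Every minimizer of $\mathcal J$ obeys this bound, because stationarity and (P1) give $\lambda|u_q-b_q|\le4T_2$, and $\lambda>2$.

Write $u=b+v$. On live cells, $T_2-\nu^{(p)}\cdot D_pu=(\eta g-Gv)_p$. Using (P3) and $\|D_pu\|\ge\nu^{(p)}\cdot D_pu$, we obtain for $\|v\|_\infty\le2T_2$

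$$\mathcal J(b+v)-(n-1)\phi_\infty\ge\Phi(v):=\frac\lambda2\|v\|^2-\frac12\|(\eta g-Gv)_+\|^2.\tag{5.7}$$

Insert the identity $-\frac12\|x_+\|^2=\min_{\zeta\ge0}\{\frac12\|\zeta\|^2-\zeta^Tx\}$, minimize first in $v$, and put $\zeta=\lambda\eta z$. This shows that $\min\Phi=\lambda\eta^2Q(g)$, attained at $v^*=-\eta G^Tz^*$. The left inequality of (5.6) follows.

For the right inequality take $u=b+v^*$. By (5.5), both $v^*/\eta$ and $(u-u^0)/\eta$ are polynomially bounded. On live cells write $D_pu=T_2\nu^{(p)}+t_p$. For $C'$ large we have $\|v^*\|_\infty\le2T_2$ and $\|t_p\|\le\min\{T_2/2,\,T_2-T\}$. Then (P3) is an equality, and

$$0\le\|D_pu\|-\nu^{(p)}\cdot D_pu\le\|t_p\|^2/T_2.$$

The two sides of (5.7) thus differ at $v^*$ by at most $\sum_p\|t_p\|^3/T_2\le n^{C'}\eta^3$. $\square$

### 5.3. Encoding the Boolean variables.

By (5.2)–(5.3), distinct patches interact in $M$ only through the positive entries at their contacts. Within a patch, $A$ joins cells with different labels and $M^0$ joins cells with equal labels.

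Fix a patch and let $\Sigma=\operatorname{diag}(2s_p-1)$. With all matrices restricted to the patch, define

$$H_\theta=\Sigma(M^0+\theta A)\Sigma.$$

For $\theta>0$ this matrix is irreducible and its off-diagonal entries are nonpositive.

**LEMMA 5.4.** *For each patch there are $\theta\in[\mu/4,\ 1-\delta/24]$ and a vector $\psi$ such that $H_\theta\succeq0$, $H_\theta\psi=0$ and $n^{-C}\le\psi_p\le1$ throughout the patch.*

The proof is in the Appendix. The polynomial lower bound is essential. Comparing neighboring entries alone would give $\psi_p\ge e^{-CR}$, and the reduction would then need an accuracy at which Theorem 4.2 no longer matches it.

Write $\theta_i$ and $H^{(i)}$ for the data of patch $S_i$, and combine the null vectors into one vector $\psi$ on $S$. Expanding the squares and using $H^{(i)}\psi=0$ gives, for every $f$ on $S_i$,

$$(\psi f)^TH^{(i)}(\psi f)=\sum_{\{p,q\}\subset S_i}|H^{(i)}_{pq}|\,\psi_p\psi_q(f_p-f_q)^2,\tag{5.8}$$

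where $\psi f$ is the pointwise product.

For $z\ge0$ on $S$, set $\xi_p=z_p/\psi_p$ if $s_p=1$, and $\xi_p=1-z_p/\psi_p$ if $s_p=0$. Define

$$\mathcal E(z)=\sum_i\sum_{\{p,q\}\subset S_i}\Big[\tfrac12|H^{(i)}_{pq}|\psi_p\psi_q(\xi_p-\xi_q)^2+(1-\theta_i)A_{pq}z_pz_q\Big]+\sum_{\text{contacts }(p,q)}A_{pq}z_pz_q.$$

All terms are nonnegative. By (5.8), the homogeneous quadratic part of $\mathcal E$ is exactly $\frac12z^TMz$.

**PROPOSITION 5.5.** *There are $\rho\ge n^{-C}$ and $g$ with $\|g\|_\infty\le n^C$ such that*

$$-\rho\big(\alpha+\tfrac18\big)\le Q(g)+\mathcal E(0)\le-\rho\alpha.$$

*Proof.* Regard $\mathcal E$ as a combination of the squares $(\xi_p-\xi_q)^2$ and the products $(z_p/\psi_p)(z_q/\psi_q)$. By Lemma 5.4 and $\delta\ge1/n$, all its nonzero coefficients are at least some $\omega=n^{-C}$. Put

$$\rho=\frac{\omega}{18n^4},\qquad\Lambda(z)=\sum_{i\in\mathcal R}\xi_{o_i}.$$

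The function $\Lambda$ is linear in $z$, since every center has label one.

Given an admissible assignment $x$, set $\xi=x_i$ on $S_i$. Then $z_p=\psi_p$ if $s_p=x_i$, and $z_p=0$ otherwise. Every term of $\mathcal E$ vanishes, so $\min_{z\ge0}(\mathcal E-\rho\Lambda)\le-\rho\alpha$.

Conversely, take any $z\ge0$ and write $\mathcal E(z)=\omega\tau^2$ with $\tau\ge0$. Within a patch, neighboring values of $\xi$ differ by at most $\tau$. Also $\xi_{o_i}(1-\xi_{o_i+e_1})\le\tau^2$. Both factors are nonnegative, so one of them is at most $\tau$. Hence there is $x_i\in\{0,1\}$ with $|\xi_p-x_i|\le n\tau$ throughout $S_i$.

If $n\tau\le1/2$, then $x$ is admissible, because a violated contact would have $(z_p/\psi_p)(z_q/\psi_q)\ge1/4>\tau^2$. In this case $\Lambda(z)\le\alpha+n^2\tau$. If $n\tau>1/2$, then $\Lambda(z)\le n+n^2\tau\le3n^2\tau$. In both cases

$$\mathcal E(z)-\rho\Lambda(z)\ge-\rho\alpha+\omega\tau^2-3n^2\rho\tau\ge-\rho\alpha-\frac{9n^4\rho^2}{4\omega}=-\rho\big(\alpha+\tfrac18\big).$$

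Define $g$ on $S$ by the identity

$$\mathcal E(z)-\rho\Lambda(z)=\tfrac12z^TMz-g^Tz+\mathcal E(0).$$

Its entries are polynomially bounded. On all other live cells set $g_p=-1-16\|g|_S\|/\mu$. By (5.5) and $\|M\|\le8$, the partial derivative $(Mz^*-g)_p$ at a minimizer is positive on those cells. Thus $z^*$ vanishes outside $S$, and the claim follows. $\square$

### 5.4. Complexity of problem (1.1).

**THEOREM 5.6.** *Fix $0<T<T_2$ and $\delta_0<6$. There is a constant $C$ with the following property. Suppose we are given a graph of size $m\ge1$, a rational $\delta\in(0,\delta_0]$, and $n=d^2$ with $\delta n\ge Cm^2$. In time polynomial in $n$ and the length of $\delta$, one can construct an image $b$ with $O(\log n)$ bits per pixel and $\|b\|_\infty\le C\sqrt n$. The independence number of the graph can then be computed in polynomial time from any approximation of $\min\mathcal J$ with error at most $n^{-C}$.*

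*Proof.* Apply Lemma 5.2 and Propositions 5.5 and 5.3. Choose $\eta$ to be a fixed negative power of $n$, small enough that the error in (5.6) is at most $\lambda\eta^2\rho/8$. Then

$$\left|\frac{(n-1)\phi_\infty-\lambda\eta^2\mathcal E(0)-\min\mathcal J}{\lambda\eta^2\rho}-\alpha\right|\le\frac18.\tag{5.9}$$

The denominator is at least an inverse polynomial in $n$. Inverse polynomial accuracy in the numerator therefore determines the integer $\alpha$.

It remains to check that the real numbers in the construction can be approximated efficiently. The least eigenvalue of $H_\theta$ is concave in $\theta$ and is at least $\mu$ at $\theta=0$. Its modulus is therefore at least $\mu|\theta-\theta_i|$ on $[0,1]$, and bisection finds $\theta_i$. By (5.8), Lemma 5.4 and connectedness of the patch, the second eigenvalue of $H^{(i)}$ is at least an inverse polynomial. Hence $\psi$ can be computed to any inverse polynomial accuracy in polynomial time. The same follows for $\mathcal E(0)$, $g$, $w$ and $b$.

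Finally, minimizers satisfy $\|u-b\|_\infty\le2T_2$. Changing each pixel of $b$ by at most $t\le1$ thus changes $\min\mathcal J$ by $O(nt)$. We may therefore round $b$ to $O(\log n)$ bits per pixel and still recover $\alpha$ from (5.9). $\square$

Fix a sufficiently large constant $C$. For rational $\gamma>0$, let $\mathrm{SEG}_\gamma$ be the following problem. Given an $n$-pixel square image with $\|b\|_\infty\le n^C$ and at most $C\log n$ bits per pixel, minimize (1.1) to within $n^{-C}$ for $\delta=1/\lceil n^\gamma\rceil$.

**THEOREM 5.7.** *If $\gamma\ge1$, then $\mathrm{SEG}_\gamma$ is solvable in polynomial time. If $0<\gamma<1$, it is NP-hard and is solvable in time*

$$\exp\big(O(n^{(1-\gamma)/2}\log^2n)\big).$$

*In the latter case, an algorithm with running time $\exp(O(n^{t(1-\gamma)/2}))$ for some $0<t<1$ would solve 3-SAT with $m$ clauses in time $\exp(O(m^t))$.*

*Proof.* The upper bounds follow from Theorem 4.2 with $L=O(\log n)$. The usual reduction from 3-SAT to Independent Set, with an edge per variable and a triangle per clause, produces a graph of size $O(m)$. Theorem 5.6 applies with $n=O(m^{2/(1-\gamma)})$, which gives both remaining claims. $\square$

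Theorems 5.6 and 5.7 are unconditional reductions. We do not assume the Exponential Time Hypothesis, since the recent preprint [14] announces a refutation even of its counting version, with a polylogarithmic saving in the exponent. Optimality of the exponent $(1-\gamma)/2$ requires only that 3-SAT admit no *power* saving, and we know of no algorithm that achieves one.

## 6. Conclusions.

At distance $\delta$ beyond the bound $\lambda=8a$, the non-convexity of the CNC model is carried by one checkerboard amplitude per block of side $\delta^{-1/2}$. These amplitudes interact locally, which gives a global algorithm with exponent $\sqrt{\delta n}$ up to logarithms. They can also simulate a planar Boolean problem of the same side length, which gives the matching reduction.

Several limits remain. The upper and lower bounds differ by logarithmic factors, and we do not decide polynomial solvability when $\delta n\to\infty$ more slowly than every power of $n$. The reduction does not cover $\lambda\le2a$. It uses gray levels of order $\sqrt n$ and inverse polynomial accuracy, so it makes no statement about typical images. The constants in the algorithm grow with $T_2/T$, and we make no claim of practical efficiency.

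## REFERENCES

[1] B. Alexeev and R. Ward, On the complexity of Mumford-Shah type regularization, viewed as a relaxed sparsity constraint, arXiv:1001.2952, 2010.

[2] F. Barahona, On the computational complexity of Ising spin glass models, *J. Phys. A*, 1982, **15**: 3241–3253.

[3] U. Bertelè and F. Brioschi, *Nonserial Dynamic Programming*, Academic Press, 1972.

[4] A. Bhathena, S. Fattahi, A. Gómez, and S. Küçükyavuz, Solving convex quadratic optimization with indicators over structured graphs, arXiv:2603.02103, 2026.

[5] A. Blake and A. Zisserman, *Visual Reconstruction*, MIT Press, 1987.

[6] Y. Boykov, O. Veksler, and R. Zabih, Fast approximate energy minimization via graph cuts, *IEEE Trans. Pattern Anal. Mach. Intell.*, 2001, **23**: 1222–1239.

[7] R. Chan, A. Lanza, S. Morigi, and F. Sgallari, Convex non-convex image segmentation, *Numer. Math.*, 2018, **138**: 635–680.

[8] J. M. Combes and L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators, *Comm. Math. Phys.*, 1973, **34**: 251–270.

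[9] M. R. Garey, D. S. Johnson, and L. Stockmeyer, Some simplified NP-complete graph problems, *Theoret. Comput. Sci.*, 1976, **1**: 237–267.

[10] A. Målqvist and D. Peterseim, Localization of elliptic multiscale problems, *Math. Comp.*, 2014, **83**: 2583–2603.

[11] T. Möllenhoff, E. Strekalovskiy, M. Moeller, and D. Cremers, The primal-dual hybrid gradient method for semiconvex splittings, *SIAM J. Imaging Sci.*, 2015, **8**: 827–857.

[12] T. S. Motzkin and E. G. Straus, Maxima for graphs and a new proof of a theorem of Turán, *Canad. J. Math.*, 1965, **17**: 533–540.

[13] S. A. Vavasis, Approximation algorithms for indefinite quadratic programming, *Math. Programming*, 1992, **57**: 279–311.

[14] A refutation of #ETH via ring CSPs, and its algorithmic consequences, preprint, arXiv:2612.34699, 2026.

## APPENDIX.

**Proof of Lemma 5.2.** Represent the vertices by disjoint horizontal segments on the bottom row of a grid. Route each edge upward, across and downward, giving it its own row and its own two columns. This drawing has side $O(m)$, and distinct edges meet only at crossings.

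We use the crossover from the proof in [9] that planar vertex cover is NP-complete. It is a fixed planar graph with four outlets. Substituting a copy for each crossing increases the vertex cover number by a fixed constant per crossing. It therefore also changes the independence number by a known amount.

Refine the grid by a constant factor to accommodate these copies. The resulting planar graph is then represented by disjoint connected sets of grid nodes, one for each vertex, with a designated pair of adjacent nodes for each edge. One more constant refinement makes all designated pairs horizontal.

Choose a rooted spanning tree in each set. Reward its root, and forbid the values $(1,0)$ on each parent–child pair. Forbid $(1,1)$ on each designated pair. A root with value one forces its whole set to have value one, so in an admissible assignment such roots form an independent set. Conversely, any independent set gives an admissible assignment that is constant on each tree. $\square$

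**Proof of Lemma 5.4.** Translate the center of the patch to the origin.

*Existence of $\theta$ and $\psi$.* Let $f_p=(R-2-\|p\|)_+$. Every cell in the support of $f$ has all six of its neighbors from (5.2) in the core. The row sum of $H_1$ at such a cell is $\lambda-4\sigma^2=-\delta/3$. Therefore

$$f^TH_1f=-\frac\delta3\|f\|^2+\sum_{\{p,q\}}|M_{pq}|(f_p-f_q)^2.$$

The last sum is $O(R^2)$, while $\|f\|^2$ is of order $R^4$. For $C_0$ large, the right side is at most $-\frac\delta6\|f\|^2$.

On the other hand, $H_0\succeq\mu I$ and $\|H_\theta-H_{\theta'}\|\le4|\theta-\theta'|$. The least eigenvalue thus vanishes at some $\theta\in[\mu/4,\,1-\delta/24]$. Write $H=H_\theta$. By the Perron–Frobenius theorem, its kernel is spanned by a positive vector $\psi$, which we normalize by $\max\psi=1$. It satisfies

$$H_{pp}\psi_p=\sum_{q\ne p}|H_{pq}|\psi_q.\tag{A.1}$$

For horizontal or vertical neighbors in the patch, (A.1) gives $\psi_p\ge c\sqrt\delta\,\psi_q$. Each arm has at most three cells. It is therefore enough to prove

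$$\psi_p\ge cR^{-C}\psi_q\qquad\text{for all }p,q\text{ in the core}.\tag{A.2}$$

*A random walk.* Give the steps $\pm e_j$ weight $\theta\sigma\nu_j$ and the steps $\pm(e_1-e_2)$ weight $\nu_1\nu_2$. Let $Z$ be the sum of the six weights. Dividing by $Z$ defines a symmetric random walk whose step probabilities are all at least $c$.

The row of $H$ at a twisted cell is strictly diagonally dominant, so $\psi$ attains its maximum at an untwisted cell. There (A.1) yields $\lambda-1-\sigma^2\le Z$. Applying (A.1) on the core now shows that $\psi$ is superharmonic for the walk killed on leaving the core. Let $\Pi(p,q)$ be the probability that this walk, started at $p$, visits $q$. Optional stopping gives

$$\psi_p\ge\Pi(p,0)\,\psi_0\ge\Pi(p,0)\,\Pi(0,q)\,\psi_q.$$

The Green function $\Gamma(p,q)=\Pi(p,q)\Gamma(q,q)$ is symmetric. Moreover $1\le\Gamma(q,q)\le CR^2$, because the expected exit time from the core is $O(R^2)$. Hence $\Pi(0,q)\ge cR^{-2}\Pi(q,0)$. To obtain (A.2), it remains to show that $\Pi(p,0)\ge cR^{-C}$ throughout the core.

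*A barrier.* Let $F(x)=\|x\|^{-j}$ and let $e$ denote a random step. Since $\mathbb Ee=0$, Taylor's formula gives

$$\mathbb EF(x+e)-F(x)=\frac j2\|x\|^{-j-2}\,\mathbb E\Big[(j+2)\frac{(e\cdot x)^2}{\|x\|^2}-\|e\|^2\Big]+O_j(\|x\|^{-j-3}).$$

We have $\mathbb E(e\cdot x)^2\ge c\|x\|^2$ and $\|e\|^2\le2$. We can therefore fix a constant $j\ge1$, and then a constant $r_0\ge3$, so that the right side is nonnegative for $\|x\|\ge r_0$.

Start at $p$ with $r_0\le\|p\|\le R-1$, and stop the walk when it enters $\{\|x\|<r_0\}$ or leaves the core. At the stopping point, $F\le1$ in the first case and $F\le R^{-j}$ in the second. By optional stopping, the first case has probability at least

$$(R-1)^{-j}-R^{-j}\ge R^{-j-1}.$$

From any core cell with $\|p\|<r_0$, a bounded number of axis steps toward the origin reaches the origin. From any core cell with $\|p\|>R-1$, a bounded number of such steps reaches $\{\|x\|\le R-1\}$. These steps stay in the core, and each has probability at least $c$. Thus $\Pi(p,0)\ge cR^{-j-1}$ throughout the core, which proves (A.2). Since $R\le n$ and $\delta\ge1/n$, the bound $\psi_p\ge n^{-C}$ follows on the whole patch. $\square$
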